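# Learning with a Concurrent Verifier: Requirements over $n$ Samples without $n$ Times More Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent verifier (CV) corrects the outputs of a machine learning model so that they meet given requirements. Some requirements couple the predictions on $n$ inputs. The known generalization bound for this case needs $n$ times as many examples as the bound for a single input. We remove this factor. For every requirement over $n$ inputs, we construct a learner that always meets the requirement and satisfies a high-probability Rademacher bound whose complexity and confidence terms are both independent of $n$. It needs no extra unlabeled data, and the training sample may be smaller than one test tuple. The learner chooses a hypothesis after seeing the test inputs. We prove that this is necessary: a learner that chooses beforehand loses a factor of order $\sqrt n$ in the worst case. We also prove that our rate is optimal up to a constant for a fixed number of labels.

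## 1 Introduction

A deployed model often has to obey rules that a small prediction error does not enforce. Nishino et al. (2022) studied a simple remedy, the concurrent verifier, which replaces each forbidden output with an allowed one. They proved that the standard multi-class margin bound survives any requirement on a single input-output pair.

Anonymous (n.d.) extended this analysis to requirements over $n$ pairs. With $N=mn$ training pairs, grouped into $m$ tuples, Theorem 8.2 of that paper bounds the error by a margin loss plus
$$
\frac{4K\sqrt{2n}}{\rho}\,\mathcal R_N+\sqrt{\frac{n\log(1/\delta)}{2N}} .\tag{1}
$$
Here $K$ is the number of labels, $\rho$ is the margin, and $\mathcal R_N$ is the Rademacher complexity of the scoring functions. As that paper observes, matching the single-pair bound takes $n$ times more data.

This cost looks unavoidable. An arbitrary requirement can make all $n$ predictions depend on one input, so a whole tuple may carry no more information than one observation. We show that the cost nevertheless comes only from fixing a hypothesis before the test inputs arrive. We obtain the following results.

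**Margins per sample:** The existing uniform bound holds with a margin loss and a complexity term that are never larger than the original ones (§5).

**Removing the tuple size:** Our main theorem gives a learner whose error exceeds the best margin loss in the class by at most
$$
\frac{68K}{\rho}\,\mathcal R^*_N+14\sqrt{\frac{\log(1/\delta)}{N}}+\frac2N,
\qquad \mathcal R_N^*:=\max_{1\le k\le N}\sqrt{k/N}\;\mathcal R_k ,\tag{2}
$$
for every $n$ and every requirement (§6).

**Learning without large margins:** For classes of finite Natarajan dimension and for linear models, the dependence on $n$ is logarithmic even when margins are absent or of order $1/n$ (§7).

**Lower bounds:** The factor $\sqrt n$ in the complexity term of (1) is necessary for learners that output a single hypothesis. The complexity term of (2) is necessary for all learners (§8).

### 1.1 Use Cases

The two examples of Anonymous (n.d.) show where the improvement matters.

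**Assigning jobs:** Thousands of workers may be assigned at once, under the rule that every job is filled. A labeled data set of similar size forms only a few tuples, so (1) is uninformative. Bound (2) counts each labeled worker.

**Keeping predictions consistent:** If nearby inputs must receive the same label, one new input can join two clusters and change many outputs. Our results allow this, since they assume no stability of the requirement.

## 2 Related Work

The closest results are those of Nishino et al. (2022) and Anonymous (n.d.), which we restate in §4. Wang et al. (2023) analyze label constraints used as regularizers or during inference.

Predicting a constrained tuple is a form of structured prediction. Cortes et al. (2016) give general margin bounds. Mustafa et al. (2021) and the contraction inequality of Foster & Rakhlin (2019) improve the dependence on the number of labels. These analyses count a tuple as one observation. Rates that also improve with the size of an example are known under stability or locality assumptions (London et al., 2016; Ciliberto et al., 2019). Uniform bounds are also known for weakly interacting statistics (Maurer & Pontil, 2019) and for U-processes of growing order (Minsker & Yao, 2026). Our lower bound shows that no uniform convergence argument for selecting one hypothesis can give (2) for arbitrary requirements.

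Our learner is a kind of online-to-batch conversion (Cesa-Bianchi et al., 2004). Qian et al. (2024) convert transductive online learners by exchanging a training example with a single test example. Aden-Ali et al. (2023) derive high-probability bounds from leave-one-out guarantees in the realizable case. We bound regret by the minimax and relaxation method (Abernethy et al., 2009; Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012). We also use antisymmetric functions of exchangeable pairs (Stein, 1986) and averaging over permutations (Hoeffding, 1963). The new ingredient is a correction to the online losses that couples the learners attached to neighboring tuples.

## 3 Preliminaries

Let $\mathcal Y=[K]=\{1,\dots,K\}$, and let $\mathcal D$ be an unknown distribution on $\mathcal X\times\mathcal Y$. The training sample $S$ consists of $N$ independent pairs from $\mathcal D$. A predictor $F:\mathcal X^n\to\mathcal Y^n$, possibly randomized, has generalization error
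$$
L_{\mathcal D}(F):=\mathbb E\Big[\frac1n\sum_{j=1}^n\mathbf 1_{F(\mathbf x)_j\ne y_j}\Big],\qquad(\mathbf x,\mathbf y)\sim\mathcal D^n .
$$
The expectation includes the randomness of $F$.

Unless stated otherwise, $\mathcal H$ is a uniformly bounded class of scoring functions $h:\mathcal X\times\mathcal Y\to\mathbb R$. The bound on the scores enters none of our general results. For measurability we take $\mathcal H$ to be countable. Classes such as linear models are handled through a countable dense subclass. We write $\|h-h'\|_x:=\max_k|h(x,k)-h'(x,k)|$.

**Rademacher complexity:** Let $\Pi_1(\mathcal H):=\{x\mapsto h(x,k):h\in\mathcal H,\ k\in[K]\}$ and
$$
\mathcal R_m:=\mathbb E\sup_{f\in\Pi_1(\mathcal H)}\frac1m\sum_{i=1}^m\sigma_if(x_i),
$$
where the $x_i$ are independent inputs drawn from $\mathcal D$. Throughout, variables named $\sigma$ are independent uniform signs.

The quantity $\mathcal R^*_N$ in (2) depends on $\mathcal H$ and $\mathcal D$, but not on $n$ or the requirement. It equals $\mathcal R_N$ when $\sqrt k\,\mathcal R_k$ is nondecreasing. Any estimate of the usual form $\mathcal R_k\le D_k/\sqrt k$, with $D_k$ nondecreasing, gives $\mathcal R_N^*\le D_N/\sqrt N$.

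## 4 Concurrent Verifier

A requirement is a function $c:(\mathcal X\times\mathcal Y)^n\to\{0,1\}$. We call $\mathbf y$ *allowed* for $\mathbf x$ if $c(\mathbf x,\mathbf y)=1$, and we assume that every $\mathbf x$ has an allowed output. The score of a tuple is $h^n(\mathbf x,\mathbf y):=\frac1n\sum_jh(x_j,y_j)$. The CV returns an allowed tuple $h_c^n(\mathbf x)$ of maximum score, breaking ties by a fixed rule.

Let $h^n_c(\mathbf x,\mathbf y)$ equal $h^n(\mathbf x,\mathbf y)$ for allowed $\mathbf y$, and a constant below all scores otherwise. With $\Phi_\rho(t):=\min(1,\max(0,1-t/\rho))$, the *tuple margin loss* is
$$
\Phi_\rho\Big(h_c^n(\mathbf x,\mathbf y)-\max_{\mathbf y'\ne\mathbf y}h_c^n(\mathbf x,\mathbf y')\Big).\tag{3}
$$
For $N=mn$, let $\hat L^{\rm tup}_{S,\rho}(h)$ be its average over the $m$ training tuples.

**Theorem 4.1** (Theorem 8.2 of Anonymous (n.d.)). *Fix $c$ and $\rho>0$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
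$$
L_{\mathcal D}(h_c^n)\le\hat L^{\rm tup}_{S,\rho}(h)+\frac{4K\sqrt{2n}}\rho\mathcal R_{mn}+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$

For $n=1$, Theorem 6.1 of Nishino et al. (2022) gives this bound with complexity term $\frac{4K}{\rho}\mathcal R_m$. Our aim is to reach that single-pair rate for every $n$, with the same number of pairs.

## 5 Measuring Margins per Sample

Loss (3) needs all $n$ labels, and it equals one as soon as a single label is predicted wrongly. We instead compare max-marginal scores at one position, as Sarawagi & Gupta (2008) do for training structured predictors. Define
$$
\ell^\rho_{\mathbf x,j,k}(h):=\Phi_\rho\Big(\max_{\mathbf y'\text{ allowed},\ y'_j=k}h^n(\mathbf x,\mathbf y')-\max_{\mathbf y'\text{ allowed},\ y'_j\ne k}h^n(\mathbf x,\mathbf y')\Big).
$$
An empty maximum is $-\infty$. At most one of the two is empty, and we put $\Phi_\rho(-\infty)=1$ and $\Phi_\rho(\infty)=0$. Let $L_{\mathcal D,\rho}(h)$ be the expectation of $\frac1n\sum_j\ell^\rho_{\mathbf x,j,y_j}(h)$, and let $\hat L_{S,\rho}(h)$ be its average over the training tuples.

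**Lemma 5.1.** *The loss $\ell^\rho_{\mathbf x,j,y_j}(h)$ is at least $\mathbf 1_{h_c^n(\mathbf x)_j\ne y_j}$ and at most (3). Moreover,*
$$
|\ell^\rho_{\mathbf x,j,k}(h)-\ell^\rho_{\mathbf x,j,k}(h')|\le\frac2{\rho n}\sum_{i=1}^n\|h-h'\|_{x_i}.\tag{4}
$$

**Theorem 5.2.** *Fix $c$ and $\rho>0$, and let $N=mn$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$
L_{\mathcal D}(h_c^n)\le\hat L_{S,\rho}(h)+\frac{4K}\rho\min\{\mathcal R_m,\sqrt{2n}\,\mathcal R_{mn}\}+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$

Both proofs are in Appendix A. Theorem 5.2 implies Theorem 4.1, and for $n=1$ it recovers the single-pair bound with its original constant. It still counts tuples rather than pairs.

## 6 Removing the Tuple Size

Write $\eta_{N,\delta}:=14\sqrt{\log(1/\delta)/N}+2/N$. The following is our main result.

**Theorem 6.1.** *Let $n,N\ge1$ and $\rho>0$, and let $c$ be any requirement over $n$ pairs. There is a learner that maps $N$ training pairs to a randomized predictor $\hat F$ whose output is always allowed and which has the following property. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,*
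$$
L_{\mathcal D}(\hat F)\le\inf_{h\in\mathcal H}L_{\mathcal D,\rho}(h)+\frac{68K}\rho\,\mathcal R^*_N+\eta_{N,\delta}.
$$

By Lemma 5.1, the first term is at most the best expected tuple margin loss, which is the benchmark reached by minimizing the bound of Theorem 4.1. Suppose that $\mathcal R_k\le D/\sqrt k$, the case in which Anonymous (n.d.) compares the bounds. The number of pairs sufficient to come within $\epsilon$ of this benchmark falls from
$$
O\Big(n\cdot\frac{K^2D^2/\rho^2+\log(2/\delta)}{\epsilon^2}\Big)\qquad\text{to}\qquad O\Big(\frac{K^2D^2/\rho^2+\log(2/\delta)}{\epsilon^2}\Big).
$$

The learner evaluates hypotheses by placing one labeled input at a time into the test tuple. This alone is insufficient, because the requirement may treat the modified tuple very differently from the original. We therefore run an online learner for every tuple and penalize disagreement between neighboring learners.

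The construction works for any *coordinate loss*, meaning a family of functions $\ell_{\mathbf x,j,k}:\mathcal H\to[0,1]$ with $\ell_{\mathbf x,j,k}(h)\ge\mathbf 1_{h_c^n(\mathbf x)_j\ne k}$. Put $L_{\mathcal D,\ell}(h):=\mathbb E\frac1n\sum_j\ell_{\mathbf x,j,y_j}(h)$.

**The online game:** Let $T:=\lceil N/2\rceil$ and $u=(\mathbf x,x'_1,\dots,x'_T)\in\mathcal X^{n+T}$. Let $u^{t,j}$ be $u$ with $x_j$ and $x'_t$ exchanged, and let $\mathbf x^{t,j}$ be its first $n$ entries.

In round $t\in[T]$, a player chooses a finitely supported distribution $q_t$ on $\mathcal H$. An adversary then chooses labels $(a,b_1,\dots,b_n,b_1',\dots,b_n')$, which define
$$
g_t:=\frac1n\sum_{j=1}^n\big(\ell_{\mathbf x^{t,j},j,a}+\ell_{\mathbf x,j,b_j}-\ell_{\mathbf x^{t,j},j,b'_j}\big):\mathcal H\to[-1,2].\tag{5}
$$
With $\langle q,g\rangle:=\sum_hq(h)g(h)$, the regret is $\sum_t\langle q_t,g_t\rangle-\inf_h\sum_tg_t(h)$. A strategy maps the adversary's earlier moves to $q_t$. Let $V(u)$ be the infimum, over strategies, of the worst-case regret.

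Fix a strategy $\mathcal A_u$ with worst-case regret at most $V(u)+1$. For a measurable choice, take the first such strategy in an enumeration of those with rational weights.

**The learner:** Fix labels $y'_1,\dots,y'_T$. We define a play of the game by induction on $t$, simultaneously for all $u$.

1. Let $q_t(u)$ be the choice of $\mathcal A_u$ after the first $t-1$ moves at $u$.
2. For each $j$, let $\kappa_{t,j}(u)$ be the smallest label $k$ that maximizes
$$\langle q_t(u)-q_t(u^{t,j}),\ \ell_{\mathbf x,j,k}\rangle .\tag{6}$$
3. Let the $t$-th move at $u$ be $a=y'_t$, $b_j=\kappa_{t,j}(u)$, and $b'_j=\kappa_{t,j}(u^{t,j})$.

By induction, the functions $q_t(\cdot)$ and $\kappa_{t,j}(\cdot)$ depend on the labels only through $y'_1,\dots,y'_{t-1}$.

To predict on $\mathbf x$, draw an ordered subsample $(x'_t,y'_t)_{t\le T}$ of $S$ uniformly without replacement, and form $u$. Draw $t$ uniformly from $[T]$, draw $h\sim q_t(u)$, and return $\hat F(\mathbf x):=h^n_c(\mathbf x)$. This output comes from the CV, so it is allowed.

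**Theorem 6.2.** *For any coordinate loss, with probability at least $1-\delta$,*
$$
L_{\mathcal D}(\hat F)\le\inf_{h\in\mathcal H}L_{\mathcal D,\ell}(h)+\frac{\mathbb E\,V(u)}T+\eta_{N,\delta},
$$
*where $u$ consists of $n+T$ independent inputs drawn from $\mathcal D$.*

Appendix B contains the proof. The choice (6) bounds the excess test loss by the online regret plus terms that change sign when one test example is exchanged with one training example. These terms have mean zero, and averaging over subsamples makes them concentrate at rate $N^{-1/2}$. Appendix C then proves Theorem 6.1 by bounding $V(u)$ for the loss $\ell^\rho$.

## 7 Learning without Large Margins

As in Theorem 4.1, the margin $\rho$ refers to the averaged score $h^n$. When allowed tuples can differ in one position, the relevant margin may be of order $1/n$, and any bound proportional to $1/\rho$ inherits this factor. Theorem 6.2 also gives bounds suited to this case.

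**Theorem 7.1.** *Let $c$ be any requirement over $n$ pairs.*

*(a) Let $\mathcal H\subseteq[K]^{\mathcal X}$ have Natarajan dimension $d$. Let the CV use any fixed correction rule that depends only on $\mathbf x$ and $(h(x_1),\dots,h(x_n))$, such as minimum Hamming distance. With the 0-1 coordinate loss, the learner of §6 satisfies, with probability at least $1-\delta$,*
$$
L_{\mathcal D}(\hat F)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h^n_c)+3\sqrt{\frac{d\log((n+N)K^2)}N}+\eta_{N,\delta}.
$$

*(b) Let $\mathcal H$ be a class of scoring functions, and let $\mathcal H_0\subseteq\mathcal H$ be a $\frac{\rho}{2N}$-net of size $M$ in the supremum norm. Run on $\mathcal H_0$ with the loss $\ell^\rho$, the learner satisfies, with probability at least $1-\delta$,*
$$
L_{\mathcal D}(\hat F)\le\inf_{h\in\mathcal H}L_{\mathcal D,\rho}(h)+3\sqrt{\frac{\log M}N}+\frac1N+\eta_{N,\delta}.
$$

The proof is in Appendix D. For the correction rule in (a), Theorem 8.1 of Anonymous (n.d.) assumes realizability and multiplies the error of a model trained without $c$ by $n$. Part (a) uses $c$ during learning, holds for every $\mathcal D$, and depends on $n$ only logarithmically.

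For linear scores $\mathbf w^\top\phi(x,k)$ in dimension $d$, with $\|\mathbf w\|_2\le B$ and $\|\phi\|_2\le1$, the volume bound gives $\log M\le d\log(1+4BN/\rho)$. In (b), a margin of order $1/n$ therefore costs only a logarithm.

## 8 Lower Bounds

We call a learner *proper* if it selects $\hat h\in\mathcal H$ from $S$, possibly at random, and predicts with $\hat F=\hat h^n_c$. The *excess error* of a learner is $\mathbb E L_{\mathcal D}(\hat F)-\inf_hL_{\mathcal D,\rho}(h)$.

**Theorem 8.1.** *Let $d\ge2$, $n\ge12d$ and $N\ge1$ be integers, and let $\rho>0$. For each statement below, there are a class $\mathcal H$ of size $2^d$ with $K\le3$, a requirement $c$, and a family of distributions with $\mathcal R^*_N\le8\rho\sqrt{d/N}$ for which it holds.*

*(a) Every proper learner has excess error at least $\frac1{72}\min\{1,\sqrt{nd/N}\}$ on some distribution in the family. In this instance, $L_{\mathcal D,\rho}$ equals the expected tuple margin loss.*

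*(b) Every learner whose outputs are allowed has excess error at least $\frac1{72}\min\{1,\sqrt{d/N}\}$ on some distribution in the family.*

Appendix E gives the constructions. In (a), a rare input decides which hypotheses are correct on the whole tuple, and the training sample contains only about $N/n$ such inputs.

On these instances, Theorem 6.1 gives excess error $O(\sqrt{d/N})$. Thus (b) shows that its complexity term is optimal up to a constant for fixed $K$. When $N\ge nd$, part (a) separates our learner from every proper learner by a factor of order $\sqrt n$.

Part (a) also explains why Theorem 6.1 is a guarantee for a learner rather than a uniform bound. If Theorem 4.1 held with $\sqrt{2n}$ replaced by $\alpha_n$, empirical risk minimization would have excess error $O(\alpha_n\sqrt{d/N}+\sqrt{n/N})$. Taking $d$ to be a large constant forces $\alpha_n=\Omega(\sqrt n)$.

## 9 Conclusion

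A requirement over $n$ samples costs a proper learner $n$ times more data in the worst case. A learner that chooses its hypothesis after seeing the test tuple avoids this cost for every requirement.

The result is statistical: our learner is randomized, stores the training sample, and is not computationally efficient. We have not optimized the constants or the dependence on $K$. We also leave open whether $\mathcal R_N^*$ can be replaced by $\mathcal R_N$ for classes whose complexity decreases faster than $k^{-1/2}$.

## Reproducibility Statements

Appendices A–E prove all new results. The standard inequalities they rely on are stated where they are used.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167, 2023.
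- Anonymous. On learning with a concurrent verifier: Convexity, improving bounds, and complex requirements. Manuscript under double-blind review, n.d.
- N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.
- C. Ciliberto, F. Bach, and A. Rudi. Localized structured prediction. *NeurIPS*, 2019.
- C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. *NeurIPS*, 2016.
- D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
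- B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *JMLR*, 2016.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.
- S. Minsker and S. Yao. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056, 2026.
- M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.
- W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021.
- M. Nishino, K. Nakamura, and N. Yasuda. Generalization analysis on learning with a concurrent verifier. *NeurIPS*, 2022.
- J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.
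- A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.
- S. Sarawagi and R. Gupta. Accurate max-margin training for structured output spaces. *ICML*, 2008.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- C. Stein. *Approximate Computation of Expectations*. IMS, 1986.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- K. Wang, H. He, T. Nguyen, P. Kumar, and D. Roth. On regularization and inference with label constraints. arXiv:2307.03886, 2023.

## A Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* If $h_c^n(\mathbf x)_j\ne y_j$, the second maximum in $\ell^\rho_{\mathbf x,j,y_j}$ is the best allowed score. The loss is then one.

If $\mathbf y$ is not allowed, (3) equals one. If it is allowed, the first maximum is at least $h_c^n(\mathbf x,\mathbf y)$ and the second is at most $\max_{\mathbf y'\ne\mathbf y}h_c^n(\mathbf x,\mathbf y')$. The comparison with (3) follows because $\Phi_\rho$ is nonincreasing.

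If either maximum is empty, the loss does not depend on $h$. Otherwise, replacing $h$ by $h'$ changes each maximum by at most $\frac1n\sum_i\|h-h'\|_{x_i}$. Since $\Phi_\rho$ is $1/\rho$-Lipschitz, (4) follows. $\square$

The next lemma is the usual one-step contraction argument, in the form underlying Maurer (2016).

**Lemma A.1.** *Let $\psi$ and $f$ be bounded functions on $\mathcal H$. Let $W$ be a bounded random function on $\mathcal H$ with the same law as $-W$. If $|f(h)-f(h')|\le\mathbb E|W(h)-W(h')|$ for all $h,h'$, then*
$$\mathbb E\sup_h[\psi(h)+\sigma f(h)]\le\mathbb E\sup_h[\psi(h)+W(h)].$$

*Proof.* The left side equals
$$
\tfrac12\sup_{h,h'}[\psi(h)+\psi(h')+f(h)-f(h')]\le\tfrac12\mathbb E\sup_{h,h'}\big[\psi(h)+\psi(h')+|W(h)-W(h')|\big].
$$
The absolute value can be dropped, since $h$ and $h'$ can be interchanged. The right side then equals $\frac12\mathbb E\sup(\psi+W)+\frac12\mathbb E\sup(\psi-W)$, and the two expectations agree. $\square$

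We combine the lemma with two inequalities for a real vector $v$:
$$
\|v\|_\infty\le\mathbb E\Big|\sum_k\sigma_kv_k\Big|,\qquad\|v\|_2\le\sqrt2\,\mathbb E\Big|\sum_k\sigma_kv_k\Big|.\tag{7}
$$
The first follows from Jensen's inequality. The second is Khinchin's inequality with the constant of Szarek (1976).

*Proof of Theorem 5.2.* Let $f_i(h):=\frac1n\sum_j\ell^\rho_{\mathbf x_i,j,y_{ij}}(h)$ and $r:=\frac1m\mathbb E\sup_h\sum_i\sigma_if_i(h)$. The standard bound for $[0,1]$-valued losses (Mohri et al., 2012) states that, with probability at least $1-\delta$,
$$L_{\mathcal D,\rho}(h)\le\hat L_{S,\rho}(h)+2r+\sqrt{\log(1/\delta)/(2m)}\qquad\text{for all }h.$$
By Lemma 5.1, the left side is at least $L_{\mathcal D}(h_c^n)$.

Condition on $S$, and let $J_1,\dots,J_m$ be independent and uniform on $[n]$. By (4) and (7), Lemma A.1 applies to $f_i$ with either of
$$
W_i(h)=\frac2\rho\sum_k\sigma_{ik}h(x_{iJ_i},k),\qquad W_i(h)=\frac2\rho\sqrt{\frac2n}\sum_{j,k}\sigma_{ijk}h(x_{ij},k).
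$$
Replace $\sigma_if_i$ by $W_i$ one index at a time, split the supremum over $k$, and average over $S$. The first choice gives $r\le\frac{2K}\rho\mathcal R_m$, and the second gives $r\le\frac{2K\sqrt{2n}}\rho\mathcal R_{mn}$. $\square$

## B Proof of Theorem 6.2

*Proof.* Fix $h^*\in\mathcal H$, and let $e_{h^*}$ be the point mass at $h^*$. Let $\mathbf z=(x_j,y_j)_{j\le n}$ and $\mathbf z'=(x'_t,y'_t)_{t\le T}$ consist of independent draws from $\mathcal D$. Let $u$ list their inputs.

**Step 1: exchanging two examples.** Fix $t$ and $j$, and define
$$
\begin{aligned}
p&:=q_t(u)-e_{h^*},& A&:=\ell_{\mathbf x,j,y_j}-\ell_{\mathbf x,j,\kappa_{t,j}(u)},\\
\tilde p&:=q_t(u^{t,j})-e_{h^*},&\tilde A&:=\ell_{\mathbf x^{t,j},j,y'_t}-\ell_{\mathbf x^{t,j},j,\kappa_{t,j}(u^{t,j})}.
\end{aligned}
$$
In the play at $u$, the $j$-th summand of (5) is $g_{t,j}=\ell_{\mathbf x,j,y_j}-A+\tilde A$. Since $\kappa_{t,j}(u)$ maximizes (6), we have $\langle p-\tilde p,A\rangle\le0$. Therefore
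$$
\langle p,\ell_{\mathbf x,j,y_j}\rangle\le\langle p,g_{t,j}\rangle+\Delta_{t,j},\qquad\Delta_{t,j}:=\langle\tilde p,A\rangle-\langle p,\tilde A\rangle.\tag{8}
$$
The functions $A,\tilde A$ take values in $[-1,1]$, and $p,\tilde p$ are differences of probability distributions. Hence $|\Delta_{t,j}|\le4$.

Now exchange the labeled examples $z_j$ and $z'_t$. This interchanges $u$ with $u^{t,j}$ and $y_j$ with $y_t'$. It leaves $y'_1,\dots,y'_{t-1}$ unchanged, and hence also the functions $q_t(\cdot)$ and $\kappa_{t,j}(\cdot)$. It therefore interchanges $(p,A)$ with $(\tilde p,\tilde A)$ and changes the sign of $\Delta_{t,j}$.

Given all other examples, $z_j$ and $z'_t$ are independent and identically distributed. So $\alpha_{t,j}(\mathbf z'):=\mathbb E_{\mathbf z}\Delta_{t,j}$ satisfies
$$
|\alpha_{t,j}|\le4,\qquad\mathbb E\big[\alpha_{t,j}(\mathbf z')\,\big|\,(z'_s)_{s\ne t}\big]=0.\tag{9}
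$$

**Step 2: applying the regret bound.** The guarantee of $\mathcal A_u$ holds for every sequence of moves, so
$$\sum_t\langle q_t(u)-e_{h^*},g_t\rangle\le V(u)+1.$$
Put $v(\mathbf z'):=\mathbb E_{\mathbf x}V(u)/T$. Average (8) over $t$, $j$ and $\mathbf z$, and then over all ordered subsamples $\mathbf z'$ of $S$ of size $T$. Because $\ell$ dominates the 0-1 loss,
$$
L_{\mathcal D}(\hat F)-L_{\mathcal D,\ell}(h^*)\le\bar v+\bar\alpha+\frac1T.\tag{10}
$$
Here $\bar v$ and $\bar\alpha$ are the subsample averages of $v$ and of $\frac1{Tn}\sum_{t,j}\alpha_{t,j}$.

**Step 3: concentration.** Call $X$ *$s$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. By Jensen's inequality, a convex combination of $s$-subgaussian variables is $s$-subgaussian. By Hölder's inequality, the parameters add under sums. Neither fact needs independence.

For a fixed strategy and fixed moves, changing $x'_t$ affects only the function $g_t$. Its old and new versions take values in $[-1,2]$, so the regret changes by at most $6$. The same is then true of $V(u)$, and $v$ has bounded differences $6/T$.

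McDiarmid's inequality states that a centered function of independent variables with bounded differences $c_t$ is $\frac12(\sum_tc_t^2)^{1/2}$-subgaussian. Thus $v-\mathbb Ev$ is $3/\sqrt T$-subgaussian, and so is $\bar v-\mathbb Ev$.

Next fix $t$, $j$, and the $T-1$ indices of $S$ placed at the positions other than $t$. Average $\alpha_{t,j}$ over the $N-T+1$ remaining choices for position $t$. By (9), given the $T-1$ fixed examples, this is an average of independent centered variables in $[-4,4]$. It is $4/\sqrt{N-T+1}$-subgaussian by Hoeffding's lemma. The variable $\bar\alpha$ is a convex combination of such averages, so it has the same property.

Both $T$ and $N-T+1$ are at least $N/2$. Hence $\bar v-\mathbb Ev+\bar\alpha$ is $7\sqrt{2/N}$-subgaussian, and it exceeds $14\sqrt{\log(1/\delta)/N}$ with probability at most $\delta$. With (10), this gives
$$
\mathbb P\Big[L_{\mathcal D}(\hat F)>L_{\mathcal D,\ell}(h^*)+\frac{\mathbb EV(u)}T+\eta_{N,\delta}\Big]\le\delta .
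$$
Finally, let $L_{\mathcal D,\ell}(h^*)$ decrease to its infimum. The events above increase, so the bound passes to the limit. $\square$

## C Proof of Theorem 6.1

We use the loss $\ell^\rho$, which is a coordinate loss by Lemma 5.1. Write $u=(u_1,\dots,u_{n+T})$. Let $I_1,\dots,I_T$ be independent indices, also independent of $u$, with
$$
\mathbb P[I_t=i]=\frac{3n-2}{3n^2}\quad(i\in[n]),\qquad\mathbb P[I_t=n+t]=\frac2{3n}.
$$

**Lemma C.1.** *For every $u$,*
$$V(u)\le\frac{12K}\rho\,\mathbb E_{I,\sigma}\sup_{f\in\Pi_1(\mathcal H)}\sum_{t=1}^T\sigma_tf(u_{I_t}).$$

*Proof.* Let $\mathcal G_t$ be the finite set of functions of the form (5). By (4), each $g\in\mathcal G_t$ satisfies
$$
|g(h)-g(h')|\le\frac2{\rho n}\Big[\Big(1+\frac{2(n-1)}n\Big)\sum_{i=1}^n\|h-h'\|_{x_i}+2\|h-h'\|_{x'_t}\Big]=\frac6\rho\,\mathbb E\|h-h'\|_{u_{I_t}}.
$$
Let $W_t(h):=\frac{12}\rho\sum_k\sigma_{tk}h(u_{I_t},k)$. By (7), Lemma A.1 applies to $W_t$ and $f=g'-g$ whenever $g,g'\in\mathcal G_t$.

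For a bounded function $\psi$ on $\mathcal H$, define
$$\Psi_t(\psi):=\mathbb E\sup_h\Big[\psi(h)+\sum_{s>t}W_s(h)\Big].$$
Since $\mathcal G_t$ is finite and the payoffs are bounded, the minimax theorem gives the first equality below. There $\nu$ ranges over distributions on $\mathcal G_t$, and $g,g'$ are independent draws from $\nu$.
$$
\begin{aligned}
\inf_q\max_{g\in\mathcal G_t}\big[\langle q,g\rangle+\Psi_t(\psi-g)\big]
&=\sup_\nu\Big[\inf_h\mathbb Eg'(h)+\mathbb E\Psi_t(\psi-g)\Big]\\
&\le\sup_\nu\mathbb E\Psi_t(\psi+g'-g)\\
&=\sup_\nu\mathbb E\Psi_t\big(\psi+\sigma(g'-g)\big)\\
&\le\Psi_{t-1}(\psi).
\end{aligned}
$$
The second line moves $\inf_h\mathbb Eg'(h)$ inside the supremum defining $\Psi_t$, bounds it by $\mathbb Eg'(h)$, and uses Jensen's inequality. The third uses the symmetry of $g$ and $g'$. The fourth is Lemma A.1, applied conditionally on $g$, $g'$ and $(W_s)_{s>t}$.

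In round $t$, let the player take $\psi=-\sum_{s<t}g_s$ and attain the infimum to within $\epsilon$. Summing over the rounds gives
$$\sum_t\langle q_t,g_t\rangle+\Psi_T\Big(-\sum_tg_t\Big)\le\Psi_0(0)+T\epsilon.$$
The left side is the regret, so $V(u)\le\Psi_0(0)$. Splitting the supremum in $\Psi_0(0)$ over $k$ proves the lemma. $\square$

The sum in Lemma C.1 can use a test input many times. We control the repetitions by the level-set argument behind multiplier inequalities (van der Vaart & Wellner, 1996, §2.9).

**Lemma C.2.** *If $u$ consists of independent inputs drawn from $\mathcal D$, then*
$$\mathbb E\sup_{f\in\Pi_1(\mathcal H)}\sum_{t=1}^T\sigma_tf(u_{I_t})\le4\sqrt{TN}\,\mathcal R_N^*.$$

*Proof.* The sum equals $\sum_iw_if(u_i)$, where $w_i:=\sum_{t:I_t=i}\sigma_t$. Given the indices, the $w_i$ are independent and symmetric. We may therefore replace $w_i$ by $\sigma'_i|w_i|$ with fresh signs $\sigma_i'$.

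Write $|w_i|=\sum_{s\ge1}\mathbf 1_{|w_i|\ge s}$, and let $M_s:=\#\{i:|w_i|\ge s\}$, so that $M_s\le T\le N$. The vector $w$ is independent of $u$. Splitting the supremum over $s$ thus bounds the expectation by
$$
\sum_{s\ge1}\mathbb E[M_s\mathcal R_{M_s}]\le\sqrt N\,\mathcal R^*_N\sum_{s\ge1}\sqrt{\mathbb EM_s},
$$
where terms with $M_s=0$ are zero. In the last sum, the term $s=1$ is at most $\sqrt T$.

For $s\ge2$, only the indices $i\le n$ contribute. Put $\lambda:=T/n$. For such $i$, the variable $w_i$ is a sum of $T$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability at most $1/n$. Hence $\mathbb Ew_i^4\le\lambda+3\lambda^2$, and Markov's inequality gives
$$\mathbb EM_s\le n\min\{1,(\lambda+3\lambda^2)/s^4\}.$$
If $\lambda\le1$, then $\sum_{s\ge2}\sqrt{\mathbb EM_s}\le2\sqrt T\sum_{s\ge2}s^{-2}\le2\sqrt T$. If $\lambda>1$, then
$$
\sum_{s\ge2}\sqrt{\mathbb EM_s}\le\sqrt n\int_0^\infty\min\{1,2\lambda/s^2\}\,ds=2\sqrt{2T}.
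$$
In both cases the full sum is at most $(1+2\sqrt2)\sqrt T\le4\sqrt T$. $\square$

*Proof of Theorem 6.1.* The two lemmas and $N\le2T$ give
$$\frac{\mathbb EV(u)}T\le\frac{48K}\rho\sqrt{\frac NT}\,\mathcal R_N^*\le\frac{68K}\rho\mathcal R^*_N.$$
Substituting this into Theorem 6.2 completes the proof. $\square$

## D Proof of Theorem 7.1

*Proof.* With $M$ experts and losses in $[0,1]$, exponential weights has regret at most $\sqrt{(T/2)\log M}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Suppose that $\mathcal H$ splits into at most $M$ groups on which all functions (5) are constant. These functions take values in an interval of length $3$, so
$$
\frac{V(u)}T\le3\sqrt{\frac{\log M}{2T}}\le3\sqrt{\frac{\log M}N}.\tag{11}
$$

(a) The functions (5) depend on $h$ only through its labels on the $n+T$ entries of $u$. Natarajan's lemma states that a class of Natarajan dimension $d$ has at most $(rK^2)^d$ restrictions to any $r$ points (Shalev-Shwartz & Ben-David, 2014, Lemma 29.4). Apply (11) with $M=((n+N)K^2)^d$, and then Theorem 6.2.

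(b) By (4), $\min_{h\in\mathcal H_0}L_{\mathcal D,\rho}(h)\le\inf_{h\in\mathcal H}L_{\mathcal D,\rho}(h)+1/N$. Apply (11) and Theorem 6.2 to $\mathcal H_0$. $\square$

## E Proof of Theorem 8.1

*Proof.* Let $\Theta:=\{\pm1\}^d$. In both parts, hypotheses are indexed by $\theta\in\Theta$ and distributions by $\tau\in\Theta$. We bound the excess error from below for a uniformly random $\tau$.

Each input contains a uniformly random vector $v\in\{\pm1\}^\Theta$. Call a tuple *separated* if
$$\frac1n\sum_{j=1}^nv_j(\theta)v_j(\theta')\le\frac12\qquad\text{for all }\theta\ne\theta'.$$
By Hoeffding's inequality and $n\ge12d$, this fails with probability at most $\frac124^de^{-n/8}\le\frac12$.

In both parts, $\Pi_1(\mathcal H)$ will have at most $2^{d+1}+1\le5^d$ functions, each bounded by $4\rho$. Massart's lemma bounds the Rademacher complexity of $M$ functions bounded by $B$, on $k$ points, by $B\sqrt{2\log M/k}$. So $\mathcal R_k\le8\rho\sqrt{d/k}$ for every $k$, which gives the stated bound on $\mathcal R_N^*$.

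**Part (a).** Let $K=3$ and $\epsilon:=\frac13\min\{1,\sqrt{nd/N}\}$. The true label is always $1$. An input is $x=(v,w)$, with $w$ independent of $v$ and
$$
\mathbb P[w=0]=1-\frac1n,\qquad\mathbb P[w=(a,b)]=\frac{1+\epsilon b\tau_a}{2nd}\quad(a\in[d],\ b\in\{\pm1\}).
$$
The scores are $h_\theta(x,1)=3\rho$, $h_\theta(x,2)=4\rho v(\theta)$ and $h_\theta(x,3)=-4\rho v(\theta)$.

Let $\mathbf y^\theta$ have $j$-th entry $2$ if $v_j(\theta)=1$, and $3$ otherwise. Call a tuple *active* if it is separated and exactly one $w_j$ is nonzero. The probability $\pi$ of this event does not depend on $\tau$, and $\pi\ge\frac12(1-1/n)^{n-1}\ge1/(2e)$.

The requirement always allows $(1,\dots,1)$. On an active tuple whose nonzero $w_j$ is $(a,b)$, it also allows each $\mathbf y^{\theta'}$ with $\theta'_a\ne b$. It allows nothing else.

On an active tuple, $h_\theta$ gives score $4\rho$ to $\mathbf y^\theta$, score $3\rho$ to the true output, and score at most $2\rho$ to every other $\mathbf y^{\theta'}$. So $h_\theta$ is wrong in every position if the tuple is active and $\theta_a\ne b$. In all other cases it is correct with tuple margin at least $\rho$. Both margin losses therefore equal its 0-1 loss, and
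$$
L_{\mathcal D,\rho}(h_\theta)=\frac\pi d\sum_{a=1}^d\frac{1-\epsilon\theta_a\tau_a}2=L_{\mathcal D,\rho}(h_\tau)+\frac{\pi\epsilon}d\,\#\{a:\theta_a\ne\tau_a\}.
$$

We finish by Assouad's method. If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between their sample distributions is
$$\frac N{nd}\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3N\epsilon^2}{nd}\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{1/6}<1/2$. Any estimate $\hat\theta$ computed from $S$ therefore has $\mathbb P[\hat\theta_a\ne\tau_a]\ge1/4$ for each $a$. The average excess error is at least $\pi\epsilon/4\ge\epsilon/24$, which proves (a).

**Part (b).** Let the labels be $\pm1$, let $x=v$, and let $\epsilon:=\frac13\min\{1,\sqrt{d/N}\}$. Given $v$, the label equals $v(\tau)$ with probability $(1+\epsilon)/2$. The scores are $h_\theta(v,y)=2\rho\,y\,v(\theta)$. On a separated tuple, the allowed outputs are $\mathbf y^\theta:=(v_j(\theta))_{j\le n}$ for $\theta\in\Theta$. On any other tuple, only $(1,\dots,1)$ is allowed.

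On a separated tuple, $h_\theta$ prefers $\mathbf y^\theta$ to every other allowed output by at least $\rho$. On the remaining tuples the output is forced. Hence $\ell^\rho$ equals the 0-1 coordinate loss everywhere.

The test inputs are independent of $(\tau,S)$. Given a separated tuple, the learner outputs $\mathbf y^{\hat\theta}$ for some estimate $\hat\theta$. If $\hat\theta\ne\tau$, this output differs from $\mathbf y^\tau$ in at least $n/4$ positions. Its expected loss then exceeds that of $\mathbf y^\tau$ by at least $\epsilon/4$.

The divergence of one example from an example with a uniformly random label is at most $\epsilon^2$. So the mutual information between $\tau$ and $S$ is at most $N\epsilon^2\le d/9$. Fano's inequality and $d\ge2$ give
$$
\mathbb P[\hat\theta\ne\tau]\ge1-\frac{d/9+\log2}{d\log2}\ge\frac13 .
$$
The average excess error is therefore at least $\frac12\cdot\frac13\cdot\frac\epsilon4=\frac\epsilon{24}$, which proves (b). $\square$
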